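# A Short Proof of the Synchronization Theorem for Heterogeneous Networks with Distributed Discontinuous Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coraggio, DeLellis and di Bernardo showed that diffusive and sign coupling together synchronize an ultimately bounded network of non-identical QUAD systems with bounded mismatch. Their theorem requires connected graphs, positivity conditions on the inner coupling matrices, and gains above two explicit thresholds. Its proof rests on a polyhedral analysis developed in a companion paper. We give a self-contained proof in which that analysis is replaced by one summation by parts. Under the same assumptions, the argument yields exponential convergence and allows the minimum density in the second threshold to be replaced by the isoperimetric number, which is never smaller. Strictly above the resulting threshold, the nodes merge in finite time and then solve the averaged equation exactly.

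## I. Introduction

Agents with different dynamics generally have no trajectory in common. Diffusive coupling can then keep their states close, but cannot be expected to make them agree [3], [4]. Sign coupling, known to drive integrators to consensus [5], behaves differently because its strength does not fade with the error.

In [1, Theorem 8], Coraggio, DeLellis and di Bernardo combined the two couplings and obtained asymptotic synchronization of heterogeneous nonlinear networks, with explicit critical gains. Their Lyapunov argument leads to an inequality between node errors and edge differences, which is imported from [2, Section 6]. There, the inequality is encoded in a piecewise-linear "star function", the space is divided into polyhedral cones, and the generators of the cones are classified and checked through bipartitions and tripartitions of the graph. We know of no shorter proof of the theorem in the literature.

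The purpose of this paper is to prove the theorem without that inequality. We keep the Lyapunov function of [1] and the usual treatment of QUAD dynamics under diffusive coupling [6]. The rest follows from one observation: *in each coordinate, mismatch and sign coupling together never push forward a group of nodes that is ahead of all the others.* Summation by parts turns this into the required Lyapunov estimate. Non-diagonal inner coupling and sliding motion need no separate treatment.

The ingredients are classical. Summation over level sets is the device behind the coarea formula on graphs. The closest work we know is that of Ben-Ameur, Bianchi and Jakubowicz [7, Proposition 3 and Theorem 1], who use that formula to characterize consensus in total variation minimization by a condition on cuts. Conditions on subsets of agents also govern clustering under saturating interactions [8]. Sorted partial sums appear in cut-balanced consensus [9], and exact consensus conditions for the signum protocol are given in [10]. The coarea formula could be used to reprove the inequality of [2]. Here we instead sum by parts once, directly on the combined action of mismatch and coupling. This also dispenses with the separate $\ell^1$ estimates of these two terms, including the matrix-measure lemma of [2]. None of the results just cited is used in the proof.

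## II. Problem description and preliminaries

We study $N\ge2$ agents
$$
\dot x_i=f_i(x_i;t)+u_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N. \tag{1}
$$

*Control objective.* The network achieves *global asymptotic synchronization* if $\|x_i(t)-x_j(t)\|\to0$ for all $i,j$ along every solution. Norms without a subscript are Euclidean. Absolute values and inequalities between arrays are entrywise.

*Control design.* Let $\mathcal G$ and $\mathcal G_{\rm d}$ be undirected unweighted graphs on the agents. Let $L$ be the Laplacian of $\mathcal G$, let $\mathcal E$ be its edge set, and write $j\sim i$ for adjacency in $\mathcal G_{\rm d}$. The protocol of [1] is
$$
u_i=-c\sum_{j=1}^N L_{ij}\Gamma x_j-c_{\rm d}\sum_{j\sim i}\Gamma_{\rm d}\,\sigma_{ij}, \tag{2}
$$
where $\Gamma,\Gamma_{\rm d}\in\mathbb R^{n\times n}$ and $\sigma_{ij}=\operatorname{sign}(x_i-x_j)$. To allow for sliding, we require only that
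$$
\sigma_{ij}=-\sigma_{ji}\in[-1,1]^n,\qquad \sigma_{ij,k}=1\ \text{ if }x_{i,k}>x_{j,k}, \tag{3}
$$
where $k$ indexes coordinates. A *solution* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (1)–(3) at almost every time. The conditions (3) are closed and convex in $\sigma$, and strict inequalities between states persist nearby. Hence all Filippov solutions [11] are included when the $f_i$ are continuous in the state. For discontinuous $f_i$, see Remark 6.

*Preliminary definitions.* Set
$$
\tilde x=\frac1N\sum_i x_i,\qquad e_i=x_i-\tilde x,\qquad F(z;t)=\frac1N\sum_i f_i(z;t),
$$
and let $\bar x,\bar e$ be the stacks of the $x_i$ and of the $e_i$. For a square matrix $A$, put
$$
\operatorname{sym}A=\tfrac12(A+A^{\mathsf T}),\qquad \mu_\infty^-(A)=\min_k\Big(A_{kk}-\sum_{l\ne k}|A_{kl}|\Big).
$$

Let $\mathcal B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^n$. The corresponding ball $\Omega$ for the network may be taken to be either $\{\|\bar x\|\le r\}$ or $\{\max_i\|x_i\|\le r\}$. In both cases, $\bar x\in\Omega$ implies $x_i,\tilde x\in\mathcal B_r$ and $(\tilde x,\dots,\tilde x)\in\Omega$.

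**Definition 1 (Ultimate boundedness).** The network is *ultimately bounded to $\Omega$* if each solution stays in $\Omega$ from some time on.

**Definition 2 (QUADness [6]).** A field $f$ is *QUAD$(P,Q)$ in $\mathcal B_r$* if, for all $y,z\in\mathcal B_r$ and $t\ge0$,
$$
(y-z)^{\mathsf T}P\,[f(y;t)-f(z;t)]\le (y-z)^{\mathsf T}Q\,(y-z).
$$
We take $P$ symmetric and positive definite, as the Lyapunov function of [1] requires (compare [2, Theorem 6]).

**Definition 3 (Cut constants).** For a nonempty proper set $S$ of nodes, let $b(S)$ be the number of edges of $\mathcal G_{\rm d}$ leaving $S$. The *minimum density* [2] and the *isoperimetric number* [12] of $\mathcal G_{\rm d}$ are
$$
\delta=\frac N2\min_S\frac{b(S)}{|S|\,(N-|S|)},\qquad h=\min_S\frac{b(S)}{\min\{|S|,N-|S|\}}.
$$

The larger side of a cut has at least $N/2$ nodes, so $\delta\le h$. Both numbers are positive when $\mathcal G_{\rm d}$ is connected.

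The only graph-theoretic fact we import is the variational description of the second smallest eigenvalue of $L$, which is positive for connected $\mathcal G$ [13]. Applied in each coordinate, it gives
$$
\sum_{\{i,j\}\in\mathcal E}\|e_i-e_j\|^2\ge\lambda_2(L)\,\|\bar e\|^2\qquad\text{whenever }\sum_ie_i=0. \tag{4}
$$

## III. Asymptotic convergence of heterogeneous networks

The hypotheses below, and the gains $c^*$ and $c_{\rm d}^*$, are those of [1, Theorem 8].

**Theorem 4.** *Consider network (1)–(2), and suppose that*

*(a) it is ultimately bounded to $\Omega$, and $m\in\mathbb R^n_{\ge0}$ satisfies*
$$
\Big|f_i(\tilde x;t)-\frac1N\sum_jf_j(x_j;t)\Big|\le m\qquad\text{for all } i,\ \bar x\in\Omega,\ t\ge0; \tag{5}
$$

*(b) each $f_i$ is QUAD$(P,Q_i)$ in $\mathcal B_r$, and both $\gamma=\lambda_{\min}(\operatorname{sym}P\Gamma)$ and $\mu=\mu_\infty^-(P\Gamma_{\rm d})$ are positive;*

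*(c) $\mathcal G$ and $\mathcal G_{\rm d}$ are connected.*

*With $q=\max_i\|Q_i\|_2$ and $M=\|\,|P|\,m\|_\infty$, define*
$$
c^*=\frac{q}{\lambda_2(L)\,\gamma},\qquad c_{\rm d}^*=\frac{M}{\delta\mu},\qquad c_{\rm d}^\circ=\frac M{h\mu}\le c_{\rm d}^*.
$$
*Let $c>c^*$ and $c_{\rm d}\ge c_{\rm d}^\circ$, which includes every $c_{\rm d}\ge c_{\rm d}^*$. Then, along every solution:*

*(i) $\bar e(t)\to0$ exponentially, so global asymptotic synchronization is achieved;*

*(ii) the common trajectory $s=\tilde x$ obeys the averaged dynamics*
$$
\dot s=\frac1N\sum_if_i(s+e_i;t), \tag{6}
$$
*and $\dot s-F(s;t)\to0$ if the $f_i$ are continuous on $\mathcal B_r$ uniformly in $t$;*

*(iii) if $c_{\rm d}>c_{\rm d}^\circ$, then from some finite time on $x_1=\dots=x_N=s$ and $\dot s=F(s;t)$.*

*Proof.* Fix a solution that lies in $\Omega$ for $t\ge T$. We work at a time $t\ge T$ at which (1)–(3) hold, and omit $t$ from the notation. Put
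$$
\kappa=c\gamma\lambda_2(L)-q>0,\qquad \varepsilon=c_{\rm d}\mu-M/h\ge0,
$$
and
$$
g_i=P\,[f_i(\tilde x)-F(\tilde x)],\qquad w_i=g_i-c_{\rm d}\sum_{j\sim i}P\Gamma_{\rm d}\sigma_{ij}.
$$
Both the $g_i$ and the $w_i$ sum to zero. Moreover, (5) at the point $(\tilde x,\dots,\tilde x)$ gives $\|g_i\|_\infty\le M$.

*Step 1: the Lyapunov function.* Let $V=\frac12\sum_ie_i^{\mathsf T}Pe_i$. Since $\sum_ie_i=0$, the terms $\dot{\tilde x}$ and $F(\tilde x)$, which are common to all nodes, do not contribute to $\dot V$. Therefore
$$
\dot V=\sum_ie_i^{\mathsf T}P[f_i(x_i)-f_i(\tilde x)]-c\sum_{\{i,j\}\in\mathcal E}(e_i-e_j)^{\mathsf T}P\Gamma(e_i-e_j)+\sum_ie_i^{\mathsf T}w_i .
$$
By (b) and (4),
$$
\dot V\le-\kappa\|\bar e\|^2+\sum_ie_i^{\mathsf T}w_i. \tag{7}
$$

*Step 2: summation by parts.* Fix a coordinate $k$ and number the nodes so that $e_{1,k}\ge\dots\ge e_{N,k}$. Let $W_\ell=\sum_{i\le\ell}w_{i,k}$. As $W_N=0$,
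$$
\sum_ie_{i,k}\,w_{i,k}=\sum_{\ell=1}^{N-1}(e_{\ell,k}-e_{\ell+1,k})\,W_\ell. \tag{8}
$$
Only the indices with $e_{\ell,k}>e_{\ell+1,k}$ matter. For such an $\ell$, let $S=\{1,\dots,\ell\}$ and consider the two parts of $W_\ell$.

- The mismatch contributes $\sum_{i\le\ell}g_{i,k}=-\sum_{i>\ell}g_{i,k}$, which is at most $M\min\{\ell,N-\ell\}\le M\,b(S)/h$.
- In the coupling, edges inside $S$ cancel. An edge from $i\in S$ to $j\notin S$ has $\sigma_{ij,k}=1$, and the other entries of $\sigma_{ij}$ lie in $[-1,1]$. So $(P\Gamma_{\rm d}\sigma_{ij})_k\ge\mu$ by the definition of $\mu_\infty^-$.

Thus $W_\ell\le(M/h-c_{\rm d}\mu)\,b(S)\le-\varepsilon$, because $b(S)\ge1$. The sum (8) is then at most $-\varepsilon(e_{1,k}-e_{N,k})$. This is at most $-\varepsilon\max_i|e_{i,k}|$, since $e_{1,k}\ge0\ge e_{N,k}$.

*Step 3: conclusion.* Sum over $k$ and substitute in (7). By equivalence of norms, there are constants $\alpha,\beta>0$ such that, for almost all $t\ge T$,
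$$
\dot V\le-\kappa\|\bar e\|^2-\varepsilon\|\bar e\|_\infty\le-\alpha V-\beta\varepsilon\sqrt V .
$$
Hence $V(t)\le V(T)e^{-\alpha(t-T)}$, which is (i). Averaging (1) over the nodes cancels the coupling and gives (6), and (ii) follows from (i). If $\varepsilon>0$, then $\sqrt V$ decreases at rate at least $\beta\varepsilon/2$ while it is positive. So $\bar e=0$ after a finite time, and (6) becomes $\dot s=F(s;t)$. This is (iii). ∎

**Remark 5 (The synchronous trajectory).** The assertion in [1] that the asymptotic trajectory solves $\dot s=F(s)$ is established there in the form of convergence to $\tilde x$ together with (6).

For continuous time-invariant fields one can say more. The shifts $s(\tau+\cdot)$ are bounded and uniformly Lipschitz for large $\tau$, so they have locally uniform limit points as $\tau\to\infty$. Passing to the limit in the integral form of (6) shows that each limit point solves $\dot s=F(s)$ exactly.

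A stronger reading of the assertion is that the nodes approach *one fixed* solution of the averaged equation. Part (iii) proves this for all $c_{\rm d}\ge c_{\rm d}^*$, except at $c_{\rm d}=c_{\rm d}^*=c_{\rm d}^\circ$. In that remaining case the stronger reading can be false, as the Appendix shows.

**Remark 6 (Regularity).** For continuous time-invariant fields, a vector $m$ satisfying (5) exists by compactness.

Steps 1 and 2 use the value $f_i(x_i)$ only in the QUAD inequality, which is preserved by limits and convex combinations in that value. If the $f_i$ are discontinuous but locally bounded, and QUAD on a neighbourhood of $\mathcal B_r$, then exponential and finite-time synchronization therefore hold for their Filippov solutions under the same conditions on the gains.

## IV. Validation of the critical gain

The gain $c_{\rm d}^\circ$ can be appreciably smaller than $c_{\rm d}^*$. A star has $h=1$ and $\delta=N/(2N-2)$. The triangle used for the van der Pol network in [1] has $h=2$ and $\delta=3/2$. With the numerical estimate $M\approx179.90$ reported there, the threshold drops from $119.93$ to $89.95$.

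No further reduction is possible in terms of $M$, $\mu$ and the graph alone, as the following scalar example with $\mu=1$ shows. Take any connected $\mathcal G$ and $\mathcal G_{\rm d}$, any $M>0$, and $P=\Gamma=\Gamma_{\rm d}=1$. Choose $S$ with $|S|\le N/2$ and $b(S)=h|S|$, and let
$$
f_i(x)=-x+g_i,\qquad g_i=\begin{cases}M,&i\in S,\\ -M|S|/(N-|S|),&i\notin S.\end{cases}
$$
For $c,c_{\rm d}\ge0$ we have $\frac12\frac{d}{dt}\|\bar x\|^2\le-\|\bar x\|^2+\sqrt N M\|\bar x\|$. So (a)–(c) hold with $r>\sqrt NM$, $Q_i=0$ and $m=M$. Adding the error equations over $S$ gives
$$
\frac d{dt}\sum_{i\in S}e_i\ge(M-c_{\rm d}h)\,|S|-C\|\bar e\|
$$
for a constant $C$. If $c_{\rm d}<M/h=c_{\rm d}^\circ$, this is incompatible with $\bar e\to0$. No solution then synchronizes, however large $c$ is.

## V. Conclusions

The synchronization theorem of [1] follows from the standard quadratic Lyapunov estimate and one summation by parts over the sorted nodes. Under the hypotheses of that theorem, the same computation gives an exponential rate and a critical discontinuous gain governed by the isoperimetric number. Above that gain, synchronization occurs in finite time.

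## Appendix

This appendix supports Remark 5 and is not needed for Theorem 4. It uses a mechanism familiar from the theory of asymptotic pseudotrajectories [14]: a vanishing perturbation carries a trajectory past a semistable equilibrium infinitely often.

**Proposition 7.** *There is a network with continuous time-invariant fields that satisfies (a)–(c), with $c>c^*$ and $c_{\rm d}=c_{\rm d}^*=c_{\rm d}^\circ$, and that has a solution approaching no solution of $\dot s=F(s)$.*

*Proof.* Let $N=2$ and $n=3$, let both graphs be a single edge, and take $P=\Gamma=\Gamma_{\rm d}=I$. Then $\delta=h=\mu=1$. Write $x=(p,z)$ with $z=(\xi,\eta)$, and put $Jz=(-\eta,\xi)$, $\xi_+=\max\{\xi,0\}$ and $\eta_-=\max\{-\eta,0\}$. For $K>0$, let $c_{\rm d}=K$ and
$$
f_{1,2}(p,z)=\Big(-p\pm K,\ \ (1-\|z\|)\,z+(\omega(z)\pm p)\,Jz\Big),\qquad \omega(z)=\|z\|-\xi+\xi_+\sqrt{\eta_-}.
$$

*The hypotheses.* For any $c\ge0$, the sum $p_1+p_2$ decays exponentially. The difference $d=p_1-p_2$ satisfies $\dot d=-(1+2c)d+2K(1-\sigma_{12,1})$, so $d\dot d\le-d^2$. Also,
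$$
\frac12\frac d{dt}\sum_i\|z_i\|^2\le\sum_i(1-\|z_i\|)\|z_i\|^2 .
$$
Hence $\limsup\|\bar x\|\le\sqrt2$, and we may take $r=2$.

Every term of $f_i$ is Lipschitz on $\mathcal B_2$, except $\xi_+^2\sqrt{\eta_-}$ in the last coordinate. That term is Lipschitz in $\xi$ and non-increasing in $\eta$, so $f_i$ is QUAD$(I,qI)$ for some $q$.

The left side of (5) equals $K$ in the first coordinate and is bounded independently of $K$ in the others. For large $K$ we may therefore take $m=(K,K,K)$, which gives $c_{\rm d}^*=c_{\rm d}^\circ=K$. Fix any $c>c^*$.

*The averaged equation.* It reads $\dot p=-p$ and $\dot z=(1-\|z\|)z+\omega(z)Jz$. Either $z\equiv0$, or $\|z\|\to1$ and the polar angle satisfies $\dot\theta=\omega\ge0$. For an integer $j$ and $0\le\theta-2\pi j\le\pi$, we have $\omega\le\|z\|(\theta-2\pi j)$. By Grönwall's inequality, $\theta$ cannot cross a multiple of $2\pi$. Every solution of the averaged equation thus converges to a point.

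*A network solution.* Take $p_1=-p_2=e^{-(1+2c)t}$, $\sigma_{12}=(1,0,0)$ and $z_1=z_2=(\cos\theta,\sin\theta)$, where
$$
\dot\theta=\omega(\cos\theta,\sin\theta)+e^{-(1+2c)t}.
$$
Substitution shows that this solves (1)–(3), and $\theta$ is strictly increasing. If $\theta$ had a finite limit $\theta_\infty$, then $\omega$ would vanish there, so $\theta_\infty\in2\pi\mathbb Z$. For large $t$ we would then have $\dot\theta\ge\frac12\sqrt{\theta_\infty-\theta}$. This forces $\theta$ to reach $\theta_\infty$ in finite time, contradicting strict monotonicity.

So the nodes circle forever, and they approach no solution of the averaged equation. ∎
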